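\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Local Optimality in Variance Adjusted and Risk Sensitive MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actor-critic algorithms for risk-sensitive MDPs are guaranteed to find a local optimum, and we determine what this guarantee is worth. For the variance-adjusted objective $J-\mu V$ with horizon $T$ and returns in $[0,1]$, the worst local optimum loses $\Theta(\min\{1,\mu^2T\})$ for small $\mu$. We find this loss in closed form, up to an error that vanishes with $\mu$ uniformly in $T$. We then show that every smooth criterion that is not locally an exponential utility has traps: from nearly all initial policies, gradient methods stay near a given return distribution, although any other prescribed distribution is essentially available.
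\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ost} of Reinforcement Learning (RL) is concerned with the expected return $J$ of a Markov Decision Process (MDP). Policy gradient and actor-critic algorithms maximize $J$ by local steps in the space of Markov policies. Nothing is lost by searching locally, since a policy that visits every state and admits no local improvement is globally optimal \cite{AKLM,BR}.

A decision maker who cares about risk replaces $J$ by another functional of the return distribution, such as $J-\mu V$, where $V$ is the variance. Global mean-variance optimization is NP-hard \cite{MT}. Tamar and Mannor \cite{TM} therefore aimed at local optimality, and designed an actor-critic algorithm that follows the true gradient of $J-\mu V$. Local guarantees are now standard for the variance \cite{TDM,PG,SPJ} and for other criteria \cite{CGJP,VP}. They do not say how good the resulting policy is.

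Several studies address this question in related settings. Global results are available for functions of the state-action occupancy, including the variance of the \emph{per-step} reward \cite{ZKBSW,ZFYW}, and for policies that observe the accumulated reward \cite{WLKS}. They do not cover the variance of the return under Markov policies. Closest to our work, Huang et al.\ \cite{HLLA} showed that stationary points of nested coherent risks can be suboptimal, already for the conditional value at risk (CVaR) of a two-armed bandit, and bounded the loss by problem-dependent residuals. Marthe et al.\ \cite{MGV} showed that exponential utilities are essentially the only continuous criteria that dynamic programming optimizes exactly. Their result concerns that recursion, and does not describe the local optima of the true objective.

In this work we answer the question for the objective of \cite{TM}, and then for general criteria. Let the return lie in $[0,1]$ and let the horizon be $T$. We show that the largest loss of a local optimum of $J-\mu V$ that visits all states is $\ell(\mu^2T)+O(\sqrt{|\mu|})$, where $\ell$ is the increasing function given parametrically by
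\begin{equation}\label{eq:curve}
\ell(\lambda)=\frac{r^2-1}{r^2+r+1},\qquad \lambda=12\log r+\frac{4(r^3-1)}{r^2+r},\qquad r\ge1 .
\end{equation}
Thus local optima are nearly globally optimal when $T\ll\mu^{-2}$, even against history-dependent policies. When $T\gg\mu^{-2}$ they can lose almost the entire range of the return.

For a general smooth criterion we prove a dichotomy. If its linearization is an exponential utility, a local optimum maximizes that utility globally. In every other case there are traps, which hold gradient methods started almost anywhere in the policy space. For a small penalty of weight $\mu$, traps appear at horizon about $1/|\mu|$, unless the linearization of the penalty is quadratic. The variance, which postpones them to $1/\mu^2$, is in this sense exceptional.

The traps are money pumps. The gradient evaluates an action using the rewards that typically precede its state, so different states have different attitudes to risk. One state may decline to trade a sure payment for a gamble, while the next declines to trade that gamble for a slightly larger sure payment. The underlying ideas come from economics: local utility functions \cite{Machina}, the dominated pairs of choices that arise without constant absolute risk aversion \cite{RW}, and the long chains of pairwise comparisons of \cite{McKelvey}. To our knowledge, their consequences for policy search, and the matching upper bound, are new.

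\section{Framework and Background}\label{sec:background}

We consider a finite undiscounted MDP with initial state $x_0$ and terminal state $x^*$. An action $u$ at a state $x$ draws a reward and a next state from a finitely supported distribution.\footnote{The state rewards of \cite{TM} are a special case. Conversely, our model reduces to theirs by inserting a state into each transition.} We write $w_t$ for the reward collected before time $t$, and $B$ for the total return. The following is assumed throughout.

\begin{assumption}\label{as:bounded}
Every state is reachable. Every feasible trajectory terminates within $T$ transitions, and its return lies in $[0,1]$.
\end{assumption}

In particular, no nonterminal state is visited twice. Other bounded ranges reduce to $[0,1]$ by rescaling. The symbol $\pi$ denotes a randomized Markov policy, and $\pi'$ an arbitrary, possibly history-dependent, policy. Let $B(x)$ be the reward-to-go from $x$ under $\pi$, and $B(x,u)$ the reward-to-go when the first action is $u$. Their means are $J(x),J(x,u)$ and their variances are $V(x),V(x,u)$.

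A \emph{law} is a finitely supported probability measure on $[0,1]$, and a \emph{criterion} is a real function $\rho$ of the law of $B$. For a finitely supported signed measure $\xi$, let $\ip{U}{\xi}=\sum_zU(z)\xi(z)$ and $\|\xi\|=\sum_z|\xi(z)|$, and let $\xi^h$ be the translate of $\xi$ by $h$. A continuous $U:[0,1]\to\R$ is a \emph{local utility} of $\rho$ at $\nu$ if, for each finite set $S$ containing the support of $\nu$,
\begin{equation}\label{eq:local}
\rho(\nu_2)-\rho(\nu_1)=\ip{U}{\nu_2-\nu_1}+o(\|\nu_2-\nu_1\|)
\end{equation}
as $\nu_1,\nu_2\to\nu$ among laws on $S$. For $\eta=J-\mu V$ and laws $\nu,\nu'$ with means $j,j'$, we have
\begin{equation}\label{eq:quad}
\eta(\nu')=\ip{U}{\nu'}+\mu(j'-j)^2,\qquad U(z)=z-\mu(z-j)^2,
\end{equation}
so this $U$ is a local utility of $\eta$ at $\nu$.

Let $U$ be a local utility at the return law of $\pi$, and define the advantage
\begin{equation*}
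G(w,x,u)\triangleq\E\,U(w+B(x,u))-\E\,U(w+B(x)).
\end{equation*}
We set $G=0$ at $x^*$. Telescoping along a trajectory of $\pi'$, as in \cite{KL}, gives
\begin{equation}\label{eq:pdl}
\E^{\pi'}U(B)-\E^{\pi}U(B)=\E^{\pi'}\sum_{t<T}G(w_t,x_t,u_t).
\end{equation}
Let $q^\pi(x)$ be the probability that $\pi$ visits $x$. The next assumption is needed even for the expected return, and a stronger one is made in \cite{TM}.

\begin{assumption}\label{as:visit}
We have $q^\pi(x)>0$ for all $x$.
\end{assumption}

Let $\bar G(x,u)$ be the average of $G(w,x,u)$ over the reward $w$ collected by $\pi$ before $x$, given that $x$ is visited. Moving $\pi(\cdot|x)$ towards the action $u$ changes the return law affinely, and by \eqref{eq:local} the derivative of $\rho$ in this direction is $q^\pi(x)\bar G(x,u)$. We call $\pi$ \emph{critical} if Assumption \ref{as:visit} holds and $\bar G\le0$. Every local maximum that visits all states is critical. The \emph{price of local optimality} is
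\begin{equation*}
\cL(\mu,T)\triangleq\sup\,\{\eta(\pi')-\eta(\pi)\},
\end{equation*}
where the supremum is over all MDPs satisfying Assumption \ref{as:bounded}, all $\pi$ critical for $\eta$, and all $\pi'$.

All our examples are \emph{stopping chains}. From $x_0$ the process enters state $i\in\{1,\dots,n\}$ with probability $P_i>0$, and collects an entry reward $h_i$. At state $k$ one may \emph{stop}, which ends the episode with a reward drawn from a law $L_k$, or \emph{continue} to $k+1$ with no reward. Continuing at $n$ ends the episode with a reward drawn from $L_{n+1}$. The horizon is $n+1$. A Markov policy is a vector $p\in[0,1]^n$ of continuation probabilities, and its return law is
\begin{equation}\label{eq:law}
\nu_p=\sum_{i=1}^nP_i\Big(L_i+\sum_{k=i}^np_i\cdots p_k\,(L_{k+1}-L_k)\Big)^{h_i}.
\end{equation}
Every policy satisfies Assumption \ref{as:visit}. Delaying the entry into state $i$ until time $i$ makes time a function of the state, so our lower bounds hold for time-dependent policies as well.

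\section{A Gradient Domination Theorem for the Variance}\label{sec:domination}

In this section and the next, the criterion is $\eta$. Fix $\pi$, and put $j=J(x_0)$, $A=J(x,u)-J(x)$ and $\Delta=V(x,u)-V(x)$. By \eqref{eq:quad},
\begin{equation}\label{eq:G}
G(w,x,u)=\big(1-\mu\chi(w)\big)A-\mu\Delta,\qquad \chi(w)\triangleq2\big(w+J(x)-j\big)+A .
\end{equation}
This is affine in $w$, so $\bar G(x,u)=G(\bar w,x,u)$, where $\bar w$ is the mean reward collected before $x$. In the notation of \cite{TM}, $\bar w$ is the ratio $\tilde q/q$ of the two occupancies, and \eqref{eq:G} restates their policy gradient theorem.

Let $\underline b(x)$ and $\overline b(x)$ be the smallest and largest feasible rewards-to-go from $x$, over all policies. By Assumption \ref{as:bounded}, the reward collected before $x$ always lies in
\begin{equation*}
I(x)\triangleq[-\underline b(x),\,1-\overline b(x)].
\end{equation*}
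Let $d(x)$ be the length of $I(x)$. The reward-to-go then lies in an interval of length $1-d(x)$. For $w\in I(x)$, both $w+J(x)$ and $w+J(x,u)$ lie in $[0,1]$, so $|\chi(w)|\le2$. The trade-off between past and future ranges is described by
\begin{equation*}
f(s)\triangleq s(1-s)^2/4\quad(0\le s\le1),\qquad f(s)\triangleq0\quad(s>1).
\end{equation*}
Note that $\max f=f(1/3)=1/27$ and $|f'|\le1/4$.

\begin{proposition}\label{prop:dom}
Let $|\mu|\le1/4$ and let Assumptions \ref{as:bounded} and \ref{as:visit} hold. Then for every $\pi'$,
\begin{equation*}
\eta(\pi')-\eta(\pi)\le\mu^2T+4\max_x\frac{q^{\pi'}(x)}{q^\pi(x)}\;\max_{\bar\pi\ \mathrm{Markov}}\nabla\eta(\pi)^\top(\bar\pi-\pi).
\end{equation*}
In particular, $\cL(\mu,T)\le\mu^2T$.
\end{proposition}

\begin{proof}
Eliminating $A$ between \eqref{eq:G} at $w\in I(x)$ and at $\bar w$ gives
\begin{equation*}
G(w,x,u)=\frac{1-\mu\chi(w)}{1-\mu\chi(\bar w)}\,\bar G(x,u)+\frac{2\mu^2(\bar w-w)\Delta}{1-\mu\chi(\bar w)} .
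\end{equation*}
The first ratio lies in $[1/3,3]$, and $|(\bar w-w)\Delta|\le f(d(x))\le1/27$. Put $\Gamma=\sum_xq^{\pi'}(x)\max_u\bar G(x,u)$. Each maximum is nonnegative, since $\bar G(x,\cdot)$ has mean zero under $\pi$. Hence the sum in \eqref{eq:pdl} has expectation at most $3\Gamma+4\mu^2T/27$.

Let $D=\eta(\pi')-\eta(\pi)$, which we may assume is nonnegative, and let $j'=\E^{\pi'}B$. Since $|j'-j|\le\min\{1,D+|\mu|/4\}$, we have $\mu(j'-j)^2\le D/4+\mu^2/4$. By \eqref{eq:quad},
\begin{equation*}
D\le\tfrac43\big(3\Gamma+\tfrac4{27}\mu^2T+\tfrac14\mu^2\big)\le4\Gamma+\mu^2T .
\end{equation*}
Finally, $\max_{\bar\pi}\nabla\eta(\pi)^\top(\bar\pi-\pi)=\sum_xq^\pi(x)\max_u\bar G(x,u)$.
\end{proof}

A Markov policy aggregates the pairs $(w,x)$, and Proposition \ref{prop:dom} is in the spirit of the aggregation bound of \cite{Russo}. The advantage varies with $w$ at order $\mu$. The second factor of $\mu$ is gained because, to first order, this variation only rescales the advantage and does not change its sign.

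\section{The Price of Local Optimality}\label{sec:price}

We now determine $\cL$ precisely. In this section $0<|\mu|\le1/8$, and the constants in $O(\cdot)$ are absolute.

\subsection{The Limit Curve}

For $s,\lambda\ge0$, let $\phi_\lambda(s)$ be the solution at time $\lambda$ of $\dot s=-f(s)$ started at $s$. With $|E|$ denoting Lebesgue measure, define
\begin{equation*}
H(s,\lambda)\triangleq\sup\Big\{|E|:\ E\subset(0,\min\{s,1\}),\ \int_E\frac{dz}{f(z)}\le\lambda\Big\}.
\end{equation*}
The next proposition is proved in Appendix \ref{app:H}.

\begin{proposition}\label{prop:H}
\begin{enumerate}
\item[(i)] We have $H(s,\lambda)=\max_{0\le s'\le s}\{s'-\phi_\lambda(s')\}$. This function is nondecreasing, $1$-Lipschitz and concave in $s$.
\item[(ii)] For $\sigma\ge0$, we have $H(s,\lambda+\sigma)\ge s-\phi_\sigma(s)+H(\phi_\sigma(s),\lambda)$.
\item[(iii)] The function $H(1,\cdot)$ equals $\ell$ of \eqref{eq:curve}, and is $\frac1{27}$-Lipschitz. Moreover, $\ell(\lambda)\sim\lambda/27$ as $\lambda\to0$, and $1-\ell(\lambda)\sim4/\lambda$ as $\lambda\to\infty$.
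\end{enumerate}
\end{proposition}

\subsection{A Money Pump}

\begin{proposition}\label{prop:lower}
For $T\ge3$ we have $\cL(\mu,T)\ge\ell\big((1-6|\mu|)\mu^2(T-2)\big)$. This remains true if $\pi$ must be a strict local maximum, and both $\pi$ and $\pi'$ must be deterministic and Markov.
\end{proposition}

\begin{proof}
Let $N=\lfloor(T-1)/2\rfloor$ and $\sigma=2\mu^2(1-6|\mu|)$. By Proposition \ref{prop:H} there is $s\in(0,1)$ with $s-\phi_{N\sigma}(s)=\ell(N\sigma)$. Put $m_k=1-\phi_{k\sigma}(s)$ for $0\le k\le N$. These numbers increase within $(0,1)$, and $m_N-m_0=\ell(N\sigma)$. Since $|f'|\le1/4$,
\begin{equation}\label{eq:step}
m_{k+1}-m_k\le\sigma e^{\sigma/4}f(1-m_k).
\end{equation}

Let $U(z)=z-\mu(z-m_0)^2$, which is strictly increasing on $[0,1]$. Fix $k<N$ and write $m=m_k$. Choose a gamble $Z_k$ with values in $\{m/2,1\}$ such that $\E U(Z_k)=U(m)$, and put $A=\E Z_k-m$. The identity $(Z_k-m/2)(Z_k-1)=0$ gives
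\begin{equation*}
\E(Z_k-m)^2=m(1-m)/2+(1-3m/2)A .
\end{equation*}
Also $U'(m)A=\mu\E(Z_k-m)^2$. Hence $A=\mu m(1-m)/(2\zeta)$, where $\zeta=U'(m)-\mu(1-3m/2)$ satisfies $|\zeta-1|\le3|\mu|$. Now $U(z-m/2)=U(z)+\mu mz+\text{const}$, and therefore
\begin{equation*}
\E U(Z_k-m/2)-U(m-m/2)=\mu mA\ge\frac{2\mu^2f(1-m)}{1+3|\mu|}>(1+2|\mu|)(m_{k+1}-m_k).
\end{equation*}
The last step uses \eqref{eq:step} and $(1-6|\mu|)(1+2|\mu|)(1+3|\mu|)e^{\mu^2/2}<1$. Since $U'\le1+2|\mu|$, after moving a little of the probability of $Z_k$ from $1$ to $m_k/2$ we obtain
\begin{equation}\label{eq:pump}
\E U(Z_k)<U(m_k),\qquad U(m_{k+1}-m_k/2)<\E U(Z_k-m_k/2).
\end{equation}

Consider the stopping chain with $n=2N$ whose successive offers are
\begin{equation*}
m_0,\ Z_0,\ m_1,\ Z_1,\ \dots,\ Z_{N-1},\ m_N .
\end{equation*}
The entry reward is $0$ at the state offering $m_k$, and $-m_k/2$ at the state offering $Z_k$. As the $m_k$ increase, all returns lie in $[0,1]$. The horizon is $2N+1\le T$.

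Let $P_1\to1$. Then the local utility at $p=\mathbf 0$ tends to $U$. Under this policy a state is reached only by direct entry, so by \eqref{eq:pump} all partial derivatives of $\eta$ at $\mathbf 0$ are eventually negative. Thus $\mathbf 0$ is a strict local maximum. Its value tends to $m_0$, while the value of $p=\mathbf 1$ tends to $m_N$. It remains to note that $2N\ge T-2$.
\end{proof}

\subsection{A Matching Upper Bound}

We next show that no MDP can pump faster, whatever its branching and reward structure.

\begin{proposition}\label{prop:upper}
We have $\cL(\mu,T)\le\ell(\mu^2T)+O(|\mu|+|\mu|^3T)$.
\end{proposition}

\begin{proof}
Let $\pi$ be critical. Follow a trajectory of $\pi'$, kept at $x^*$ after termination, and let $\E_t$ denote expectation given the history up to $(x_t,u_t)$. The functions $J,V,G$ refer to $\pi$, and $A_t,\Delta_t$ are the values of $A,\Delta$ at $(x_t,u_t)$. Put
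\begin{equation*}
m_t=w_t+J(x_t),\quad a_t=w_t+\underline b(x_t),\quad b_t=w_t+\overline b(x_t),\quad c_t=(1-a_t-b_t)/2 .
\end{equation*}
The intervals $[a_t,b_t]\subset[0,1]$ shrink with $t$ and contain $m_t$. We have $m_0=j$, $m_T=B$ and $\E_t[m_{t+1}-m_t]=A_t$. The midpoint of $I(x_t)$ is $w_t+c_t$.

We first replace $m_t$ by a process with a small upward drift. Define
\begin{equation*}
Y_t=m_t-\mu\big((m_t-j)^2+V(x_t)\big)-2\mu\sum_{k<t}c_k(m_{k+1}-m_k).
\end{equation*}
The first bracket is the mean of $(w_t+B(x_t)-j)^2$, so it lies in $[0,1]$. The sequence $c_k$ is bounded by $1/2$ in absolute value and has total variation at most $1/2$. Summation by parts bounds the absolute value of the last sum by $3/2$. Hence, on every trajectory,
\begin{equation}\label{eq:close}
|Y_t-m_t|\le4|\mu| .
\end{equation}
The first two terms of $Y_t$ are the mean of $U(w_t+B(x_t))$. By \eqref{eq:G}, the drift of $Y_t$ is therefore
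\begin{equation*}
g_t\triangleq\E_t[Y_{t+1}-Y_t]=G(w_t,x_t,u_t)-2\mu c_tA_t=G(w_t+c_t,x_t,u_t).
\end{equation*}

We now bound this drift. The point $\bar w$ is within $d(x_t)/2$ of the midpoint of $I(x_t)$, and $\bar G\le0$. Thus
\begin{equation}\label{eq:drift1}
g_t\le|\mu|\,d(x_t)\,|A_t| .
\end{equation}
Suppose that $g_t>0$. Then \eqref{eq:G} and \eqref{eq:drift1} give $(1-2|\mu|)|A_t|\le|\mu||A_t|+|\mu||\Delta_t|$, that is,
\begin{equation*}
|A_t|\le|\mu||\Delta_t|/(1-3|\mu|).
\end{equation*}
A variable in $[a,b]$ with mean $m$ has variance at most $(m-a)(b-m)$. Applying this to both variances in $\Delta_t$ gives $|\Delta_t|\le(m_t-a_t)(b_t-m_t)+|A_t|$. Consequently,
\begin{equation}\label{eq:drift2}
g_t\le\mu^2d(x_t)(m_t-a_t)(b_t-m_t)+O(|\mu|^3)\le\mu^2f(b_t-m_t)+O(|\mu|^3),
\end{equation}
where the second step uses $d(x_t)+(m_t-a_t)=1-(b_t-m_t)$. The bound \eqref{eq:drift2} is trivial when $g_t\le0$.

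Put $s_t=b_t-Y_t+4|\mu|$. By \eqref{eq:close}, $0\le b_t-m_t\le s_t\le b_t-m_t+8|\mu|$. Since $f$ is Lipschitz, \eqref{eq:drift2} yields
\begin{equation}\label{eq:drift3}
g_t\le s_t-\phi_{\mu^2}(s_t)+O(|\mu|^3).
\end{equation}
Since $b_t$ does not increase, $0\le\E_ts_{t+1}\le s_t-g_t$. With $\lambda_t=\mu^2(T-t)$ we obtain
\begin{equation*}
\begin{split}
\E_t\big[Y_{t+1}+H(s_{t+1},\lambda_{t+1})\big]
&\stackrel{(a)}{\le}Y_t+g_t+H(s_t-g_t,\lambda_{t+1})\\
&\stackrel{(b)}{\le}Y_t+s_t-\phi_{\mu^2}(s_t)+H(\phi_{\mu^2}(s_t),\lambda_{t+1})+O(|\mu|^3)\\
&\stackrel{(c)}{\le}Y_t+H(s_t,\lambda_t)+O(|\mu|^3).
\end{split}
\end{equation*}
Here $(a)$ is by Jensen's inequality and Proposition \ref{prop:H}(i). Step $(b)$ is by \eqref{eq:drift3}, since $g\mapsto g+H(s_t-g,\lambda_{t+1})$ is nondecreasing and $1$-Lipschitz. Step $(c)$ is Proposition \ref{prop:H}(ii).

Summing over $t$ gives $\E^{\pi'}Y_T\le Y_0+\ell(\mu^2T)+O(|\mu|^3T)$. The claim follows from \eqref{eq:close}, because the variance penalties of two policies differ by at most $|\mu|/4$.
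\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:price}
There is an absolute constant $C$ such that, for all $0<|\mu|\le1/8$ and all $T\ge3$,
\begin{equation*}
\ell(\mu^2T/12)\le\cL(\mu,T)\le\mu^2T\qquad\text{and}\qquad\big|\cL(\mu,T)-\ell(\mu^2T)\big|\le C\sqrt{|\mu|}.
\end{equation*}
\end{theorem}

\begin{proof}
The first claim follows from Propositions \ref{prop:dom} and \ref{prop:lower}. Put $\lambda=\mu^2T$. Propositions \ref{prop:H}(iii), \ref{prop:lower} and \ref{prop:upper} give $|\cL-\ell(\lambda)|=O(|\mu|(1+\lambda))$, which suffices when $\lambda\le|\mu|^{-1/2}$. For larger $\lambda$, both $\cL$ and $\ell(\lambda)$ lie between $\ell(\lambda/12)=1-O(1/\lambda)$ and $1+|\mu|/4$.
\end{proof}

\section{A Dichotomy for General Risk Criteria}\label{sec:general}

Theorem \ref{thm:price} leaves two hopes: that the bad local optima are rarely found, and that another criterion avoids them. In this section we address both.

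\subsection{Exponential Local Utilities}

We call $U$ \emph{exponential} if $U(z)=c_0+c_1e^{\alpha z}$ or $U(z)=c_0+c_1z$. In the latter case we set $\alpha=0$.

\begin{proposition}\label{prop:exp}
If $\pi$ is critical and the local utility $U$ at its return law is exponential, then $\pi$ maximizes $\E U(B)$ over all history-dependent policies.
\end{proposition}

\begin{proof}
We have $G(w,x,u)=e^{\alpha(w-w')}G(w',x,u)$, so the sign of $G$ does not depend on $w$. Thus $\bar G\le0$ implies $G\le0$, and \eqref{eq:pdl} applies.
\end{proof}

For all other utilities, an arbitrarily small change in the accumulated reward changes the attitude to risk.

\begin{proposition}\label{prop:indep}
Let $U$ be continuous on $[0,1]$, and put $U_h=U(\cdot+h)$.
\begin{enumerate}
\item[(i)] If $U$ is not exponential, there are arbitrarily small $h>0$ for which $1,U,U_h$ are linearly independent on $(0,1-h)$.
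\item[(ii)] If $U$ is not a polynomial of degree at most two, the same holds for $1,z,U_h-U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that the conclusion of (i) fails. Take $\delta>0$ so small that $U$ is not constant on $(0,1-\delta)$. On this interval, $(U_h-U)/h$ lies in the span of $1$ and $U$ for all small $h$. Finite-dimensional spaces of distributions are closed, so $U'=c+\alpha U$ there. The coefficients are unique, hence independent of $\delta$, and $U$ is exponential. If the conclusion of (ii) fails, the same argument shows that $U'$ is affine.
\end{proof}

\subsection{Traps}

Let $\nu,\nu'$ be laws. A stopping chain is an \emph{$\epsilon$-trap for $(\nu,\nu')$} if its entry distribution is uniform, $\|\nu_{\mathbf 1}-\nu'\|\le\epsilon$, and there is a relatively open set $\cB\subset[0,1]^n$ with the following properties:
\begin{enumerate}
\item[(T1)] $\cB$ has volume at least $1-\epsilon$, contains $[0,1-\epsilon)^n$, and is closed under decreasing coordinates.
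\item[(T2)] $\|\nu_p-\nu\|\le\epsilon$ for every $p\in\cB$.
\item[(T3)] On $\cB$, the objective $\rho(\nu_p)$ is strictly decreasing in every coordinate.
\end{enumerate}
In a trap, $p=\mathbf 0$ is a strict local maximum. Moreover, a method that moves each $p_k$ in the direction of its partial derivative never leaves $\cB$, whatever its step sizes. This covers exact projected, softmax and natural policy gradient with tabular policies. It also covers the differential equation tracked by the actor of \cite{TM} under the tabular softmax parameterization.

The next proposition builds a trap from two changes of an offer: a change $v$ on which the entry rewards $0$ and $h$ disagree, and a change $y$ that both dislike. The proof is given in Appendix \ref{app:trap}.

\begin{proposition}\label{prop:trap}
Let $0<\epsilon\le1/4$, $0<\kappa\le1$ and $h>0$. Let $S\subset[0,1-h]$ be finite and contain the supports of $\nu$ and $\nu'$. Let $U$ be continuous and put $M=1+\max|U|$. Suppose that $v,y$ are signed measures on $S$, of total mass zero and norm at most one, with
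\begin{equation}\label{eq:vy}
\ip{U}{v}=\ip{U}{y}=\ip{U}{y^h}=-\kappa,\qquad\ip{U}{v^h}=\kappa .
\end{equation}
Suppose that $\cE\le\|\cdot\|$ is a translation-invariant seminorm on measures of mass zero, with $\cE(v),\cE(y)\le\kappa/6$, such that
\begin{equation}\label{eq:rem}
\rho(\nu_2)-\rho(\nu_1)\le\ip{U}{\nu_2-\nu_1}+\cE(\nu_2-\nu_1)
\end{equation}
for all laws $\nu_1,\nu_2$ on $S\cup(S+h)$ within $\epsilon$ of $\nu$. Then there is an $\epsilon$-trap for $(\nu,\nu')$ with entry rewards in $\{0,h\}$, offers supported on $S$, and
\begin{equation*}
n\le C_{\epsilon,|S|}\,(M/\kappa)\log(2M/\kappa).
\end{equation*}
\end{proposition}

Our second main result complements Proposition \ref{prop:exp}.

\begin{theorem}\label{thm:trap}
Let $\nu,\nu'$ be any laws on $[0,1)$ and let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Every criterion with a non-exponential local utility at $\nu$ has an $\epsilon$-trap for $(\nu,\nu')$.
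\item[(ii)] Let the criterion $R$ have a local utility at $\nu$ that is not a polynomial of degree at most two. Then, as $\mu\to0$, the criterion $J-\mu R$ has such a trap with horizon $O(|\mu|^{-1}\log|\mu|^{-1})$.
\item[(iii)] As $\mu\to0$, the criterion $J-\mu V$ has such a trap with horizon $O(\mu^{-2}\log|\mu|^{-1})$.
\end{enumerate}
The implied constants depend on $\nu,\nu',\epsilon$ and $R$.
\end{theorem}

\begin{proof}
We verify the conditions of Proposition \ref{prop:trap}. We are free to decrease $\epsilon$. In each case we take $h$ so small that both supports lie in $[0,1-h]$, and we include them in $S$.

(i) By Proposition \ref{prop:indep}(i) we can choose $h$ and a finite $S$ on which $1,U,U_h$ are independent. Then \eqref{eq:vy} has solutions of mass zero, and their norms are at most one for small $\kappa$. Take $\cE=(\kappa/6)\|\cdot\|$. For small $\epsilon$, \eqref{eq:rem} follows from \eqref{eq:local}.

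(ii) Let $\varphi$ be the local utility of $R$, so that $U=z-\mu\varphi$. By Proposition \ref{prop:indep}(ii) we can choose $h$ and $S$ so that the linear map
\begin{equation*}
\xi\mapsto\big(\ip{1}{\xi},\ \ip{U}{\xi},\ \ip{\varphi_h-\varphi}{\xi}\big)
\end{equation*}
is onto $\R^3$ at $\mu=0$. It therefore has a right inverse that is bounded uniformly for small $\mu$. Let $v$ and $y$ be the images of $(0,-\kappa,-2\kappa/\mu)$ and $(0,-\kappa,0)$ under this inverse. They satisfy \eqref{eq:vy}, and have norm at most one if $\kappa=c|\mu|$ for a small constant $c>0$. Take $\cE=(\kappa/6)\|\cdot\|$. The remainder in \eqref{eq:local} is $-\mu$ times that of $R$, so \eqref{eq:rem} holds for an $\epsilon$ that does not depend on $\mu$.

(iii) Let $|S|\ge3$ and let $U$ be as in \eqref{eq:quad}. For $\xi$ of mass zero we have $\ip{U}{\xi^h}=\ip{U}{\xi}-2\mu h\ip{z}{\xi}$. Since $1,z,(z-j)^2$ are independent on $S$, we may choose $v,y$ of mass zero with
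\begin{equation*}
\ip{z}{v}=-\frac{\kappa}{\mu h},\quad\ip{(z-j)^2}{v}=\frac\kappa\mu-\frac{\kappa}{\mu^2h},\quad\ip{z}{y}=0,\quad\ip{(z-j)^2}{y}=\frac\kappa\mu .
\end{equation*}
They satisfy \eqref{eq:vy}, and can be taken of norm at most one if $\kappa=c\mu^2$ for a small constant $c>0$. By \eqref{eq:quad}, inequality \eqref{eq:rem} holds with $\cE(\xi)=2\epsilon|\mu||\ip{z}{\xi}|$. Finally, $\cE(y)=0$, and $\cE(v)=2\epsilon\kappa/h\le\kappa/6$ once $\epsilon\le h/12$.
\end{proof}

\subsection{Consequences}

Take $\rho=J-\mu V$ with any $\mu\ne0$, and let $\nu,\nu'$ be the point masses at $0$ and $1-\epsilon$. From all but an $\epsilon$ fraction of the initial policies, every iterate of gradient ascent earns $0$ with probability at least $1-\epsilon$. Yet a deterministic Markov policy earns $1-\epsilon$ with probability at least $1-\epsilon$. All states are entered equally often from $x_0$, so no state is neglected. Since $h$ can be arbitrarily small, it also does not help to show the policy its accumulated reward rounded down to a fixed grid.

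Part (i) applies equally to mean-standard deviation, the Sharpe ratio and mean-semivariance at every nondegenerate law, and to every continuous non-exponential expected utility. It applies to CVaR at level $\beta$ whenever the distribution function of $\nu$ jumps across $\beta$ at a point $c\in(0,1)$. In that case the local utility is $-(c-z)_+/\beta$.

The horizons in parts (ii) and (iii) are optimal up to the logarithm when $\nu'$ has a larger mean than $\nu$ and $\epsilon$ is small. For (iii) this is Proposition \ref{prop:dom}. For (ii), assume that $R$ has uniformly bounded local utilities at all laws. Then $G=A+O(|\mu|)$, so a critical policy has $A\le O(|\mu|)$ and loses $O(|\mu|T)$ in the mean.

Sampling noise does not release an algorithm from a trap. The following is proved in Appendix \ref{app:noise}.

\begin{proposition}\label{prop:noise}
Fix $\rho,\nu,\nu'$ as in Theorem \ref{thm:trap}(i), with $\rho$ differentiable, and step sizes $\beta_i>0$ with $\sum_i\beta_i^2<\infty$. Parameterize $p_k=1/(1+e^{-\theta_k})$. Let $\theta^0=0$ and $\theta^{i+1}=\theta^i+\beta_i\hat g^i$, where $\hat g^i\in[-1,1]^n$ is a conditionally unbiased estimate of a positive multiple of the gradient. In the traps of Theorem \ref{thm:trap}(i), the probability of ever leaving $\cB$ tends to zero with $\epsilon$.
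\end{proposition}

For $J-\mu V$, the likelihood-ratio estimate based on two independent episodes has this form after scaling by a constant. Finally, we obtain a complete description of the criteria for which local search is safe.

\begin{theorem}\label{thm:class}
Consider returns in $[0,1)$, and let $\rho$ have a strictly increasing local utility $U_\nu$ at each law $\nu$. Every critical policy of every MDP is globally optimal if and only if every $U_\nu$ is exponential and $\rho$ is pseudoconcave, that is, $\ip{U_\nu}{\nu'-\nu}\le0$ implies $\rho(\nu')\le\rho(\nu)$.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:exp}. Pseudoconcavity is necessary, as is seen from the one-step MDP that offers a choice between $\nu$ and $\nu'$. Suppose that $U_\nu$ is not exponential. Since it is strictly increasing, there is a law $\nu'$ on $[0,1)$ with $\rho(\nu')>\rho(\nu)$. In Theorem \ref{thm:trap}(i) the set $S\cup(S+h)$ does not depend on $\epsilon$, and on this set $\rho$ is continuous at $\nu$ and $\nu'$. For small $\epsilon$, the policy $\mathbf 0$ is thus critical and worse than $\mathbf 1$.
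\end{proof}

\section{Conclusion}

We determined the price of local optimality for the variance-adjusted objective. For small $\mu$ it depends on the single parameter $\mu^2T$, and rises from zero to the whole range of the return. We also showed that at long horizons the failure extends to nearly all initial policies, and to all smooth criteria that are not locally exponential.

We add a practical remark. Taylor's theorem gives $|-\frac1{2\mu}\log\E e^{-2\mu B}-\eta|\le\mu^2/6$, since third central moments on $[0,1]$ are at most $1/4$ in absolute value. The exponential criterion is maximized by a Markov policy, which dynamic programming computes \cite{HM}. That policy is within $\mu^2/3$ of the optimum of $\eta$ at \emph{every} horizon, and so is any monotone ascent started from it. Even ignoring the risk loses at most $|\mu|/4$. The loss in Theorem \ref{thm:price} is therefore caused by local search itself, and is not forced by computational hardness or by the lack of memory. For long episodes, an algorithm such as that of \cite{TM} should be initialized from the exponential criterion.

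Our results are worst-case statements about bounded, undiscounted episodes. We have not treated discounting with time-independent policies, or the transient error of a learned critic. We also do not know whether the logarithms in Theorem \ref{thm:trap} are needed.

\appendices

\section{Proof of Proposition \ref{prop:H}}\label{app:H}

\begin{proof}
(i) The function $1/f$ decreases on $(0,1/3]$ and increases on $[1/3,1)$. Among subsets of $(0,\min\{s,1\})$ of a given measure, its integral is minimized by a sublevel set, which is an interval. An interval $(s'',s')$ is admissible exactly when $s''\ge\phi_\lambda(s')$. This gives the formula for $H$.

Let $\lambda>0$ and $0<s<1$, and write $\phi=\phi_\lambda(s)\in(0,s)$ and $\gamma(s)=s-\phi$. Differentiating $\int_\phi^sdz/f(z)=\lambda$ gives
\begin{equation*}
\gamma'(s)=1-\frac{f(\phi)}{f(s)},\qquad\gamma''(s)=-\frac{f(\phi)\,(s-\phi)\,(4-3s-3\phi)}{4f(s)^2}.
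\end{equation*}
If $\gamma'(s)\ge0$, then $f(\phi)\le f(s)$. This forces $\phi<1/3$, and hence $\gamma''(s)<0$. In particular, once $\gamma'$ is negative it stays negative on $(0,1)$. So $\gamma$ is concave, with slope in $[0,1]$, up to its maximum. It then decreases, and it vanishes for $s\ge1$. Its running maximum $H(\cdot,\lambda)$ has the stated properties. The case $\lambda=0$ is trivial.

(ii) If $E$ is admissible for $(\phi_\sigma(s),\lambda)$, then $E\cup(\phi_\sigma(s),s)$ is admissible for $(s,\lambda+\sigma)$.

(iii) The optimal set for $H(1,\lambda)$ is an interval $(s,s')$ with $f(s)=f(s')$ and integral $\lambda$. The first condition is equivalent to $s+\sqrt{ss'}+s'=1$. With $r=\sqrt{s'/s}$ this gives $s=1/(1+r+r^2)$ and $s'=r^2s$. An antiderivative of $1/f$ is $4\log\frac{z}{1-z}+\frac4{1-z}$. Substitution yields \eqref{eq:curve}, from which the asymptotics follow. Shortening an interval so as to lower its integral by $\delta$ reduces its length by at most $\delta\max f$. This gives the Lipschitz bound.
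\end{proof}

\section{Proof of Proposition \ref{prop:trap}}\label{app:trap}

\begin{proof}
We first construct the chain. Put
\begin{equation*}
\delta=\frac{\epsilon}{24|S|},\qquad N=\Big\lceil\frac{2M}{\delta\kappa}\Big\rceil .
\end{equation*}
The states are divided into $4N$ consecutive blocks. The first has length $\lceil32NW/\epsilon\rceil$ and the others have length $W$. Here $W$ is the least positive integer for which the total length $n$ satisfies
\begin{equation}\label{eq:W}
\epsilon W\ge1+5\log n .
\end{equation}
For fixed $\epsilon$ we have $W=O(\log N)$, which gives the stated bound on $n$. The entry distribution is uniform, so the first block is entered with probability at least $1-\epsilon/8$.

Let $\bar\nu$ and $\bar\nu'$ be the mixtures of $\nu$ and $\nu'$ with the uniform law on $S$, the latter having weight $\epsilon/8$. They are within $\epsilon/4$ of $\nu$ and $\nu'$, and give mass at least $3\delta$ to each point of $S$. To block $l$ we assign an entry reward and a measure $\xi_l$ as follows:
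\begin{equation*}
\begin{array}{c|cccc}
l\bmod4&1&2&3&0\\\hline
\text{entry reward}&0&0&h&h\\
\xi_l&y&2v-y&y&-2v-y
\end{array}
\end{equation*}
Put $D_l=\delta\xi_l+(\bar\nu'-\bar\nu)/(4N)$. The second term has norm at most $1/(2N)\le\delta\kappa/(4M)\le\delta/4$, so $\|D_l\|\le4\delta$. Let $L_1=\bar\nu$. For $k$ in block $l$, let $L_{k+1}-L_k$ be $D_l$ divided by the length of the block.

The partial sums of the $\xi_l$ cycle through $y$, $2v$, $2v+y$, $0$. Hence each $L_k$ differs from a convex combination of $\bar\nu$ and $\bar\nu'$ by a measure of mass zero and norm at most $3\delta$. It is therefore a law. Also $L_{n+1}=\bar\nu'$, which gives $\|\nu_{\mathbf 1}-\nu'\|\le\epsilon/2$.

Let $\cB$ be the set of $p$ whose average over every block is less than $1-\epsilon$. By Hoeffding's inequality, its complement has volume at most $4Ne^{-W/8}$. Since $W\ge20\log n$, this is at most $n^{-3/2}\le\epsilon$. The rest of (T1) is immediate. For $p\in\cB$, the product of the $p_k$ over a block, even with one factor omitted, is at most
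\begin{equation}\label{eq:pass}
e^{1-\epsilon W}\le n^{-5}.
\end{equation}

For (T2), let $p\in\cB$. With probability at least $1-\epsilon/8-n^{-5}$, the episode enters block $1$ and stops in block $1$ or $2$. There $\|L_k-\bar\nu\|\le3\delta\le\epsilon/8$. Thus
\begin{equation*}
\|\nu_p-\nu\|\le\epsilon/4+\epsilon/8+2(\epsilon/8+n^{-5})\le\epsilon .
\end{equation*}

For (T3), put $\Lambda(\xi)=\ip{U}{\xi}+\cE(\xi)$. This functional is subadditive, positively homogeneous, and at most $M\|\xi\|$. By \eqref{eq:law}, $\nu_p$ is affine in each coordinate $p_t$, with
\begin{equation}\label{eq:partial}
n\,\frac{\partial\nu_p}{\partial p_t}=\sum_{i\le t\le k}\omega_{ik}\,(L_{k+1}-L_k)^{h_i},\qquad\omega_{ik}=\prod_{i\le m\le k,\ m\ne t}p_m .
\end{equation}
Call the pair $(i,k)$ \emph{near} if $i$ lies in the block $l$ of $k$ or in block $l-1$. For a near pair, the table shows that $\xi_l^{h_i}$ is one of
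\begin{equation*}
y,\qquad y^h,\qquad2v-y,\qquad(-2v-y)^h .
\end{equation*}
By \eqref{eq:vy}, each of these has $\ip{U}{\cdot}=-\kappa$, and each has $\cE\le\kappa/2$. Therefore
\begin{equation*}
\Lambda(D_l^{h_i})\le-\delta\kappa/2+\delta\kappa/4=-\delta\kappa/4 .
\end{equation*}
So every near term of \eqref{eq:partial} has $\Lambda\le0$. The term $i=k=t$ has weight one, and has $\Lambda\le-\delta\kappa/(4n)$. Every pair that is not near encloses a whole block, so its weight is at most $n^{-5}$ by \eqref{eq:pass}. There are at most $n^2$ pairs, and hence
\begin{equation*}
\Lambda\Big(n\,\frac{\partial\nu_p}{\partial p_t}\Big)\le-\frac{\delta\kappa}{4n}+\frac{4M\delta}{n^3}<0,
\end{equation*}
because $n\ge4N>16M/\kappa$. Now let $p,p'\in\cB$ differ only in that $p'_t>p_t$. By (T2) we may apply \eqref{eq:rem}, which gives
\begin{equation*}
\rho(\nu_{p'})-\rho(\nu_p)\le(p_t'-p_t)\,\Lambda(\partial\nu_p/\partial p_t)<0 .\qedhere
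\end{equation*}
\end{proof}

\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}

\begin{proof}
Let $\epsilon<1/4$, $\Sigma=\sum_i\beta_i^2$ and $c=\log\frac{1-2\epsilon}{2\epsilon}$. Stop the iteration when it leaves the set $\cB$ of Appendix \ref{app:trap}. By (T3), each coordinate of the stopped process is a supermartingale with increments bounded by $\beta_i$. By the maximal Azuma--Hoeffding inequality, it reaches $c$ with probability at most $e^{-c^2/(2\Sigma)}$.

On leaving $\cB$, the average of $1-p_k$ over some block is at most $\epsilon$. At least half of the coordinates in that block then have $\theta_k\ge c$. Markov's inequality and a union bound over the $4N$ blocks bound the probability of this event by $8Ne^{-c^2/(2\Sigma)}$. In Theorem \ref{thm:trap}(i), the quantities $S$, $M$ and $\kappa$ do not depend on $\epsilon$. Hence $N=O(1/\epsilon)$, and the bound tends to zero.
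\end{proof}

\end{document}
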